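# Memory, line search errors and the local speed of spectral conjugate gradient schemes, with application to regression models

Claude

*Autonomous unpublished manuscript*

Many conjugate gradient (CG) formulas are modified so that they converge under an inexact line search. We study how much of the speed of linear CG survives, on strongly convex quadratics and near a nondegenerate minimizer with condition number $\kappa$.

First, we consider the unrestarted spectral methods JYJLL and FMSD under any strong Wolfe search with parameter $\sigma\le1/2$. On quadratics, and locally for convex functions with Lipschitz Hessian, they need $O(\sqrt\kappa+(\sigma+\mu)\kappa)$ iterations per digit. Here $\mu$ is the FMSD safeguard, and $\mu=0$ for JYJLL. The order $\sqrt\kappa+\sigma\kappa$ is attained on a quadratic from a suitable initial direction. The cost of the safeguard is determined only between $\mu^2\kappa$ and $\mu\kappa$, for $\mu\le1$.

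Second, we give the sharp asymptotic rate for descent CG methods whose Dai–Yuan ratios lie in $[0,1]$, in terms of the geometric mean of these ratios. It joins the Kantorovich rate to the Chebyshev rate. It holds on quadratics with exact searches and the standard start. It also holds for convergent runs on $C^2$ functions when the total damping is infinite and the errors are negligible relative to the damping.

**Mathematics subject classification:** 65K10, 90C52, 65F10.

**KEYWORDS** unconstrained optimization, spectral conjugate gradient method, inexact line search, rate of convergence, regression models

## 1. Introduction

Fitting a trend to epidemic data often produces a badly conditioned minimization problem. Novkaniza et al. [1] fitted a parabola to 26 months of Indonesian COVID-19 counts, and even this small least squares problem has condition number $\kappa>10^5$ (Section 4). In the worst case, steepest descent needs of order $\kappa$ iterations per digit. Linear CG [2] needs at most of order $\sqrt\kappa$. The corresponding Kantorovich and Chebyshev rates are $(\kappa-1)/(\kappa+1)$ and $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [3]. This difference is a main reason for using CG, but a global convergence theorem for a modified formula does not tell us whether it is preserved.

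We consider the problem $\min_{x\in\mathbb R^n}f(x)$ and the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_{k+1}d_k,\tag{1}$$

where $g_k=\nabla f(x_k)$, $\alpha_k>0$ and $g_k^Td_k<0$. The *standard start* is $d_0=-g_0$. We write $y_k=g_{k+1}-g_k$. The strong Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{2}$$

Two scalars govern our analysis, the *line search error* and the *memory factor*:

$$s_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k},\qquad \rho_{k+1}=\beta_{k+1}\frac{g_k^Td_k}{g_{k+1}^Td_{k+1}}.$$

Steepest descent has $\rho_k=0$, and the Dai–Yuan method [4] has $\rho_k=1$. With exact searches and $\theta_k=1$, $\rho_k$ is the ratio of $\beta_k$ to the Fletcher–Reeves parameter [5]. The condition $0\le\rho_k\le1$ is a standard route to $\liminf\|g_k\|=0$ [4, 6]. Jian et al. [7] introduced the spectral JYJLL method, which satisfies it. The FMSD method of [1] combines JYJLL with a denominator of Zheng and Shi [8], and [1, Lemma 2.1] verifies the same condition. No rate is proved in [1].

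Earlier results on rates are of several kinds. Crowder and Wolfe [9] and Powell [10] showed that unrestarted CG generally converges only linearly on a quadratic after a nonstandard start. Powell [11] showed that Fletcher–Reeves can then be arbitrarily slow. Restarted methods converge $n$-step quadratically with exact searches [12] or sufficiently accurate ones [13], and Lenard [14] proved linear convergence under restricted line search errors. Perturbations of the preconditioner were studied by Golub and Ye [15] and by Knyazev and Lashuk [16]. For general smooth strongly convex functions, Das Gupta et al. [17] obtained bounds and examples in which classical CG methods do not improve on steepest descent. Karimi and Vavasis [18] recover the order $\sqrt\kappa$ by switching to accelerated gradient steps.

We prove two main results. Theorem 2.6 shows that JYJLL and FMSD, without modification or restart, tolerate arbitrary line search errors of size $\kappa^{-1/2}$ at every step. They keep the order $\sqrt\kappa$ on quadratics, and locally on convex functions with Lipschitz Hessian, provided that $\mu=O(\kappa^{-1/2})$ for FMSD. This error threshold is sharp. The mechanism is the absolute value in their spectral parameter.

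Theorem 2.9 concerns arbitrary adaptive choices $\rho_k\in[0,1]$, when the errors vanish or are negligible relative to the damping $1-\rho_k$. If the $\rho_k$ have geometric mean $\rho$, the worst asymptotic rate is the root $r=r(\kappa,\rho)\in(0,1)$ of

$$\frac{1-r}{1+r}\cdot\frac{1-\rho r}{1+\rho r}=\frac1\kappa.\tag{3}$$

The cases $\rho=0$ and $\rho=1$ are the two classical rates. To our knowledge, both results are new.

Section 2 describes the methods and proves the upper bounds. Section 3 constructs worst-case examples. Section 4 applies the results to regression models.

## 2. Methods, algorithm and convergence analysis

Both spectral methods use $\theta_{k+1}=1+|s_k|$. Their conjugate parameters are

$$\beta_{k+1}^{JYJLL}=\frac{\|g_{k+1}\|^2-(g_{k+1}^Td_k)^2/\|d_k\|^2}{\max\{\|g_k\|^2,\ d_k^Ty_k\}},\qquad
\beta_{k+1}^{FMSD}=\frac{\|g_{k+1}\|^2-(g_{k+1}^Td_k)^2/\|d_k\|^2}{\max\{\mu\|d_k\|\|y_k\|,\ d_k^Ty_k\}},\tag{4}$$

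with $\mu>0$. In statements about both methods, we set $\mu=0$ for JYJLL and read $1/0$ as $+\infty$.

**Algorithm 1 (JYJLL [7] and FMSD [1]).**

- Step 1: Choose $x_0$ and $d_0$ with $-g_0^Td_0\ge\|g_0\|^2$. Set $k=0$.
- Step 2: Take any $\alpha_k>0$ satisfying (2) and form $x_{k+1}$. Stop if $g_{k+1}=0$.
- Step 3: Form $d_{k+1}$ from (1) and (4), with $\theta_{k+1}=1+|s_k|$.
- Step 4: Increase $k$ and return to Step 2.

We assume that the gradients are nonzero, since nothing remains to be proved after termination. For any descent iteration (1), put $p_k=d_k/(-g_k^Td_k)$. Then $g_k^Tp_k=-1$ and $g_{k+1}^Tp_k=s_k$. Since $p_{k+1}-\rho_{k+1}p_k$ is a multiple of $g_{k+1}$,

$$p_{k+1}=\rho_{k+1}p_k-(1+\rho_{k+1}s_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}.\tag{5}$$

The first lemma shows that the two methods lose memory in proportion to the line search error.

**Lemma 2.1.** *Algorithm 1 satisfies $-g_k^Td_k\ge\|g_k\|^2$ and*

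$$0\le\rho_{k+1}\le\frac1{1+|s_k|(1+s_k)}.\tag{6}$$

*If $\sigma\le1/2$, then also*

$$\|p_{k+1}\|^2\ge(1-\sigma)^4\min\Big\{\|p_k\|^2,\frac{(1+s_k)^2}{\mu^2\|y_k\|^2}\Big\}+\frac1{2\|g_{k+1}\|^2}.\tag{7}$$

*Proof:* Write $s=s_k$, $\rho=\rho_{k+1}$, $G=\|g_{k+1}\|^2$ and $D=-g_k^Td_k$. Assume inductively that $D\ge\|g_k\|^2$. Put $\omega=1-s^2/(G\|p_k\|^2)\in[0,1]$. Since $d_k^Ty_k=(1+s)D$, we have $\beta_{k+1}=\chi G/((1+s)D)$, where

$$\chi^{JYJLL}=\omega\min\Big\{1,\frac{(1+s)D}{\|g_k\|^2}\Big\},\qquad \chi^{FMSD}=\omega\min\Big\{1,\frac{1+s}{\mu\|p_k\|\|y_k\|}\Big\}.$$

Hence $-g_{k+1}^Td_{k+1}=G\,(1+|s|-\chi s/(1+s))\ge G$, and

$$\rho=\frac{\chi}{(1+s)(1+|s|)-\chi s}.\tag{8}$$

This expression increases with $\chi\in[0,1]$, and its value at $\chi=1$ gives (6).

The denominator in (8) is at most $(1+s)^2$ for $s\ge0$, and at most $1+|s|$ for $s<0$. Also $\chi^{JYJLL}\ge\omega\min\{1,1+s\}$. Both methods therefore satisfy

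$$\rho\ge(1-|s|)^2\,\omega\min\Big\{1,\frac{1+s}{\mu\|p_k\|\|y_k\|}\Big\}.$$

By (5), $\|p_{k+1}\|^2=\rho^2\|p_k\|^2+(1-\rho^2s^2)/G$. Now (7) follows from $\omega^2\ge1-2s^2/(G\|p_k\|^2)$ and from $1-s^2-2s^2(1-|s|)^4\ge1/2$ for $|s|\le1/2$. ∎

The rest of the analysis uses the following assumption.

**Assumption 2.2.** *(A1) The function $f$ is $C^2$ in a ball centered at $x^*$, and $\nabla f(x^*)=0$. (A2) The eigenvalues of $A=\nabla^2f(x^*)$ lie in $[m,L]$, where $0<m<L$. We set $\kappa=L/m$.*

When $x_k$ and $x_{k+1}$ lie in this ball, let $A_k$ be the mean Hessian on the segment joining them, and put $\eta_k=\|A_k-A\|$. Thus $y_k=A_k(x_{k+1}-x_k)$. For a quadratic, $\eta_k=0$ for all $k$.

Fix a shift $z\in(0,m)\cup(L,\infty)$, and set $R=(A-zI)^{-1}$ and $K=z/\operatorname{dist}(z,[m,L])$. For a pair of vectors $(g,p)$ define

$$X=g^TRg,\quad Y=p^TARp,\quad N=-z\,g^TRp,\quad P=zXY,\quad J=P-N(N+1).$$

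For nonzero vectors, $X$ and $Y$ are positive if $z<m$ and negative if $z>L$. A subscript $k$ refers to the pair $(g_k,p_k)$. The identity $AR=I+zR$ shows that $J_0=0$ for the standard start.

The quantity $J$ will be conserved by exact, undamped steps on a quadratic. Generating conserved quantities from resolvent forms is an idea from integrable systems; see, for example, Moser and Veselov [19]. Below, $[J]_+=\max\{J,0\}$, and $C$ denotes constants depending only on $m$, $L$ and $z$.

**Proposition 2.3.** *Let $g,p\ne0$ and $s=g^Tp$. Put $U=zX\|p\|^2$ if $z<m$, and $W=\|g\|^2|Y|$ if $z>L$.*

1. *For either kind of shift, $P-N^2\ge-Ks^2$.*
2. *If $s=-1$, then $\|g\|^2\|p\|^2\le C(1+[J]_+)$, and*
$$J\ge U-N\quad(z<m),\qquad J\ge W+N+1\quad(z>L).\tag{9}$$
3. *If $s=-1$ and $J\le6K$ for both $z=m/2$ and $z=2L$, then*
$$(g^TA^{-1}g)\|p\|^2\le18/m,\qquad \|g\|^2\,p^TAp\le32L.\tag{10}$$

*Proof:* Let $z<m$. The Cauchy–Schwarz inequality for $R$ gives $N^2\le zX\cdot z\,p^TRp$. Since $z\,p^TRp=Y-\|p\|^2\le K\|p\|^2$, we get

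$$P-N^2\ge U,\qquad N^2\le KU.$$

Let $z>L$. We have $g^TARp=s-N$, and $g^TARg=\|g\|^2+zX$ has modulus at most $(K-1)\|g\|^2$. The Cauchy–Schwarz inequality for $-AR$ gives

$$P-(N-s)^2\ge W,\qquad (N-s)^2\le(K-1)W.$$

In this case $P-N^2\ge(N-s)^2/(K-1)-2s(N-s)-s^2\ge-Ks^2$. This proves part 1.

For $s=-1$, the two displays give (9), and then $J\ge U-\sqrt{KU}$ or $J\ge W-\sqrt{(K-1)W}$. Both $U$ and $W$ are comparable to $\|g\|^2\|p\|^2$, so part 2 follows.

Finally, $K=1$ at $z=m/2$ and $K=2$ at $z=2L$. The hypothesis of part 3 thus gives $U\le9$ and $W\le16$. Use $X\ge g^TA^{-1}g$ at the first shift and $|Y|\ge p^TAp/(2L)$ at the second. ∎

The next lemma is the central estimate. Line search errors can increase $J$, while loss of memory contracts it.

**Lemma 2.4.** *Consider any descent iteration (1) with $0\le\rho_{k+1}\le1$, $|s_k|\le1$ and $\eta_k\le m/2$. Put*

$$e_k=\rho_{k+1}|s_k|(1+s_k)+2(1-\rho_{k+1})s_k^2.$$

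*Then*

$$J_{k+1}\le\rho_{k+1}J_k+Ke_k+C\eta_k(1+[J_k]_+).\tag{11}$$

*If, in addition, $\sum(1-\rho_k)=\infty$, $\eta_k=o(1-\rho_{k+1})$ and $e_k\le(b+o(1))(1-\rho_{k+1})$ for some $b\ge0$, then $\limsup J_k\le bK$.*

*Proof:* Drop the index $k$ and write $\rho=\rho_{k+1}$, $E=p^TAp$, $t=(1+s)/E$ and $v=tzY$.

We first change the gradient. For the pair $(\hat g,p)$ with $\hat g=g+tAp$, the identities $g^TARp=-1-N$ and $p^TARAp=E+zY$ give

$$\hat X=X-t(2N+1-s)+t^2zY,\qquad \hat N=N-v.\tag{12}$$

Thus $\hat P=P-v(2N+1-s)+v^2$, and $\hat J=J+sv$.

The vector $y_k$ is a multiple of $A_kp$ with $p^Ty_k=1+s$. Therefore

$$y_k=(1+s)\frac{A_kp}{p^TA_kp},\qquad \|g_{k+1}-\hat g\|\le\frac{C\eta_k}{\|p\|}.\tag{13}$$

Let primes refer to the pair $(g_{k+1},p)$. Since $\|\hat g\|\|p\|\le\|g\|\|p\|+2\kappa$, Proposition 2.3(2) gives $|J'-\hat J|\le C\eta_k(1+[J]_+)$.

Next we change the direction. Put $\zeta=(1+\rho s)zX'/\|g_{k+1}\|^2$. Substitution of (5) gives

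$$N_{k+1}=\rho N'+\zeta,\qquad P_{k+1}=\rho^2P'+2\rho N'\zeta+(1-\rho s)\zeta+\zeta^2,\tag{14}$$

and hence

$$J_{k+1}=\rho J'-\rho(1-\rho)(P'-N'^2)-\rho s\zeta.$$

The numbers $zY/E$ and $zX'/\|g_{k+1}\|^2$ are weighted means of $z/(\lambda-z)$ over the eigenvalues $\lambda$ of $A$. They have the same sign and modulus at most $K$. It follows that

$$|v-\zeta|\le K\max\{1+s,1+\rho s\}\le K\big(1+s+(1-\rho)|s|\big).$$

Together with Proposition 2.3(1), this proves (11).

For the last claim, put $\gamma_k=1-\rho_{k+1}-C\eta_k$. For large $k$ we have $\gamma_k\in[0,1]$ and

$$[J_{k+1}]_+\le(1-\gamma_k)[J_k]_++\gamma_k(bK+o(1)).$$

Since $\sum\gamma_k=\infty$, the claim follows. ∎

For Algorithm 1, inequality (6) says exactly that $\rho_{k+1}|s_k|(1+s_k)\le1-\rho_{k+1}$. Therefore

$$e_k\le3(1-\rho_{k+1}).\tag{15}$$

So the spectral parameter supplies enough damping to absorb each error, whatever its sign. We call the start *admissible* if $J_0\le3K$ for $z=m/2$ and $z=2L$. The standard start is always admissible. Define

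$$T=\min\{\kappa,\ \sqrt\kappa+(\sigma+\mu)\kappa\},\qquad F_k=g_k^TA^{-1}g_k.$$

**Lemma 2.5.** *There are an absolute constant $c>0$ and a number $\eta^*=\eta^*(m,L)\in(0,m/2]$ with the following property. Run Algorithm 1 with $\sigma\le1/2$. Suppose that, for $k_0\le k<k_1$, the pair $(g_k,p_k)$ satisfies (10) and $\eta_k\le\eta^*$. Then*

$$F_k\le2e^{-c(k-k_0)/T}F_{k_0}\qquad(k_0\le k\le k_1).$$

*Proof:* Let $E_k=p_k^TAp_k$. The vector $\hat g$ of the previous proof satisfies $\hat g^TA^{-1}\hat g=F_k-(1-s_k^2)/E_k$. By (10) and (13), $F_{k+1}$ differs from this by at most $C\eta_k/E_k$. For small $\eta^*$ we thus have

$$F_k-F_{k+1}\ge\frac1{2E_k},\qquad \frac{\|y_k\|^2}{(1+s_k)^2}\le\frac{\|A_k\|}{p_k^TA_kp_k}\le\frac{2L}{E_k}.$$

By (7) and (10), for indices in the given range,

$$\|p_{k+1}\|^2\ge(1-\sigma)^4\min\Big\{\|p_k\|^2,\frac{E_k}{2\mu^2L}\Big\}+\frac{E_{k+1}}{64L}.\tag{16}$$

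Also $\|p_k\|^2\ge E_k/L$.

Let $\ell=\lfloor\kappa/T\rfloor$. Then $1\le\ell\le\sqrt\kappa$, and $\ell(\sigma+\mu)\le1$ if $\ell\ge2$. In all cases $(1-\sigma)^{4(\ell-1)}\ge2^{-8}$.

Take a block $j\le k<j+\ell$ in the given range, and put $\Delta=F_j-F_{j+\ell}$. On this block $\sum1/E_k\le2\Delta$. Hence each $E_k\ge1/(2\Delta)$, and $\sum E_k\ge\ell^2/(2\Delta)$. There are two cases.

- **Case 1:** The minimum in (16) equals $\|p_k\|^2$ for all $j\le k\le j+\ell-2$. Iterating (16) gives
$$\|p_{j+\ell-1}\|^2\ge\frac{2^{-8}}{64L}\sum E_k\ge\frac{2^{-15}\ell^2}{L\Delta}.$$

- **Case 2:** The minimum equals its second entry for some such $k$. Then $\ell\ge2$, so $1/\mu\ge\ell$. Iterating (16) from the last such index $i$ gives
$$\|p_{j+\ell-1}\|^2\ge\frac{2^{-8}E_i}{2\mu^2L}\ge\frac{2^{-15}\ell^2}{L\Delta}.$$

On the other hand, (10) and the monotonicity of $F_k$ give $\|p_{j+\ell-1}\|^2\le18/(mF_{j+\ell})$. With $c_1=2^{-15}/18$, we obtain

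$$F_{j+\ell}\le\frac{F_j}{1+c_1\ell^2/\kappa}\le e^{-c_1\ell/(4T)}F_j,$$

where we used $\ell\ge\kappa/(2T)$. Take $c=c_1/4$. Since $\ell\le T$, an incomplete last block costs at most a factor $e^c\le2$. ∎

We can now prove the first main theorem. We have not tried to optimize the constant $c$.

**Theorem 2.6.** *Suppose that Assumption 2.2 holds, and run Algorithm 1 with $\sigma\le1/2$.*

1. *If $f$ is quadratic and the start is admissible, then for all $k$,*
$$f(x_k)-f(x^*)\le2e^{-ck/T}\big(f(x_0)-f(x^*)\big).$$
2. *If $f$ is convex and $\nabla^2f$ is Lipschitz near $x^*$, the same bound holds with $3$ in place of $2$ for every admissible start in a neighborhood of $x^*$. The neighborhood does not depend on $\sigma$ or $\mu$.*
3. *From any start, if $x_k\to x^*$ and $\limsup\rho_k<1$, then*
$$\limsup\|x_k-x^*\|^{1/k}\le e^{-c/(2T)}.$$
*The condition on $\rho_k$ holds whenever $\liminf|s_k|>0$.*

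*Proof:* We use the two shifts $z=m/2$ and $z=2L$.

(1) Here $\eta_k=0$, so (11) and (15) give $J_k\le3K$ for all $k$. Apply Proposition 2.3(3) and Lemma 2.5, noting that $F_k=2(f(x_k)-f(x^*))$.

(2) By convexity and (2), the iterates stay in a level set that shrinks to $x^*$ as $x_0\to x^*$. On this set $F_k/(f(x_k)-f(x^*))$ is as close to $2$ as we wish, and $\eta_k\le\eta^*$. Moreover $\eta_k\le M\sqrt{F_k}$, where $M$ depends only on $f$.

Put $H_k=\max\{J_k,3K\}$. By (11) and (15), $H_{k+1}\le(1+C\eta_k)H_k$. Suppose that $J_i\le6K$ at both shifts for all $i\le k$. Lemma 2.5 and $T\le\kappa$ give $\sum_{i\le k}\eta_i\le CM\sqrt{F_0}$. Hence

$$H_{k+1}\le3K\exp\big(CM\sqrt{F_0}\big)\le6K$$

if $F_0$ is small enough. By induction, Lemma 2.5 applies for all $k$.

(3) Since $\eta_k\to0$, Lemma 2.4 applies to the tail of the run with $b=3$. Thus $J_k\le6K$ for large $k$, and Lemma 2.5 gives the rate. The last sentence follows from (6). ∎

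On a quadratic with an admissible start, the bound $J_k\le3K$ needs only $|s_k|<1$. It therefore also covers the weak Wolfe search of [1], for which $-\sigma\le s_k\le1-2\delta$. Then (10) gives $F_{k+1}\le\big(1-(1-s_k^2)/(32\kappa)\big)F_k$, so FMSD converges linearly there for every $\mu>0$.

We now turn to general memory factors and the sharp rate. The idea is to move the two shifts to the ends of the spectrum. We first examine one exact step on the quadratic model:

$$g^Tp=-1,\quad t=\frac1{p^TAp},\quad g^+=g+tAp\ne0,\quad p^+=\rho^+p-\frac{g^+}{\|g^+\|^2},\quad 0\le\rho^+\le1.\tag{17}$$

A superscript $+$ refers to $(g^+,p^+)$. If $J\le0$, then $J^+\le0$ by Lemma 2.4, and (9) shows that $N$ and $N^+$ have the sign of $X$. We may then define

$$\xi=1-\frac{tN}{X},\qquad u=1-\frac{zX}{\|g\|^2N}.$$

Both numbers are less than $1$, and

$$(1-\xi)(1-u)=\frac{zt}{\|g\|^2}.\tag{18}$$

**Lemma 2.7.** *Suppose that (17) holds and $J\le0$. Then $\xi$ has the sign of $X$, and $u^+$ has that sign or is zero. Moreover,*

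$$\xi^2\ge\frac{X^+}{X},\qquad \xi u^+\ge\rho^+\frac{X^+}{X}\frac{N}{N^+}.$$

*Proof:* Let $\tau=t/X$, so that $\xi+\tau N=1$. Let primes refer to $(g^+,p)$. We have $J'=J$ and $(g^+)^Tp=0$. Proposition 2.3(1) gives $N'=P'-N'^2-J\ge0$. Substituting $P=N(N+1)+J$ in (12) gives

$$\frac{X^+}{X}=\xi(\xi-\tau)+\tau^2J,\qquad N'=N(\xi-\tau)-\tau J.\tag{19}$$

If $z<m$, then $\tau>0$ and $\xi-\tau=\tau N'+X^+/X>0$. If $z>L$, then $\tau<0$, $N<0$ and $N(\xi-\tau)=N'+\tau J\ge0$, so $\xi\le\tau<0$. In both cases $\xi\tau>0$, and thus $\xi^2\ge\xi(\xi-\tau)\ge X^+/X$.

Since $\tau/N>0$, (19) also gives

$$\frac{\xi N'}{N}=\frac{X^+}{X}-\frac{\tau}{N}J\ge\frac{X^+}{X}.$$

Finally, (14) gives $u^+=\rho^+N'/N^+$, which proves the remaining claims. ∎

Take two shifts $0<z_1<m$ and $z_2>L$, and mark the associated quantities by $i=1,2$. Fix $\rho\in[0,1]$ and let $r=r(z_2/z_1,\rho)$. With $\varepsilon_1=1$ and $\varepsilon_2=-1$, put

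$$\varphi_i=\frac r{1-\varepsilon_ir},\qquad \psi_i=\frac{\rho r}{1-\varepsilon_i\rho r},\qquad \psi=\psi_1+\psi_2,\qquad \gamma=\varphi_1+\varphi_2+\psi.$$

Note that $\varphi_i\ge\psi_i\ge0$. Our Lyapunov function is

$$\Lambda(g,p)=\Theta\prod_{i=1}^2|X_i|^{(\varphi_i+\psi_i)/2}|N_i|^{-\psi_i},\qquad \Theta=\frac{1-u_1}{1-u_2}.$$

**Lemma 2.8.** *If (17) holds and $J\le0$ at both shifts, then*

$$(\rho^+/\rho)^\psi\,\Lambda^+\le r^\gamma\Lambda.$$

*For $\rho=0$, the first factor is read as $1$.*

*Proof:* Divide (18) at $z_1$ by (18) at $z_2$, and use the definition (3) of $r$. This gives

$$\log\frac{\Theta^+}{\Theta}=\sum_i\varepsilon_i\Big(\log\frac{1-\xi_i}{1-\varepsilon_ir}+\log\frac{1-u_i^+}{1-\varepsilon_i\rho r}\Big).$$

By Lemma 2.7, $\xi_i=\varepsilon_i|\xi_i|$ and $u_i^+=\varepsilon_i|u_i^+|$.

Suppose first that $\rho,\rho^+>0$. The function $w\mapsto\varepsilon_i\log(1-\varepsilon_ie^w)$ is concave. Its tangent lines at $\log r$ and $\log(\rho r)$ give

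$$\begin{aligned}\log\frac{\Theta^+}{\Theta}&\le-\sum_i\Big(\varphi_i\log\frac{|\xi_i|}r+\psi_i\log\frac{|u_i^+|}{\rho r}\Big)\\
&=-\sum_i\Big(\frac{\varphi_i-\psi_i}2\log\frac{\xi_i^2}{r^2}+\psi_i\log\frac{\xi_iu_i^+}{\rho r^2}\Big)\\
&\le-\sum_i\Big(\frac{\varphi_i+\psi_i}2\log\frac{X_i^+}{r^2X_i}+\psi_i\log\frac{\rho^+N_i}{\rho N_i^+}\Big).\end{aligned}$$

The last step uses Lemma 2.7, and exponentiation gives the claim.

If $\rho=0$, then $\psi_i=0$ and $\varepsilon_i\log(1-u_i^+)\le0$, so the same calculation works with the $u_i^+$ terms omitted. If $\rho>0=\rho^+$, the claim is trivial. ∎

**Theorem 2.9.** *Suppose that Assumption 2.2 holds. Consider any descent iteration (1) with $0\le\rho_k\le1$, and let $\bar\rho=\liminf(\rho_1\cdots\rho_k)^{1/k}$. Assume one of the following.*

- *(a) The function $f$ is quadratic, the searches are exact, and $d_0=-g_0$.*
- *(b) The iterates converge to $x^*$, $\sum(1-\rho_k)=\infty$, and $|s_k|+\eta_k=o(1-\rho_{k+1})$.*

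*Then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le r(\kappa,\bar\rho).$$

*In particular, (b) holds if $x_k\to x^*$, $s_k\to0$ and $\limsup\rho_k<1$.*

*Proof:* In both cases $s_k\to0$ and $\eta_k\to0$. We also have $\limsup J_k\le0$ at every shift. In case (a) this follows from $J_0=0$ and (11). In case (b) it follows from Lemma 2.4 with $b=0$, since $e_k\le4|s_k|$.

Fix $z_1,z_2$ and define $\Lambda$ with $\rho=\bar\rho$. By Proposition 2.3(2), $\|g_k\|\|p_k\|$ is bounded, and it is at least $1$. By (9), at each shift $N_k$ eventually has the sign of $X_k$ and is bounded away from zero. It is also bounded. Hence $\Lambda_k/\|g_k\|^\gamma$ eventually lies between two positive constants.

We claim that

$$\limsup_{k\to\infty}\,(\rho_{k+1}/\rho)^\psi\frac{\Lambda_{k+1}}{\Lambda_k}\le r^\gamma.\tag{20}$$

Suppose that the expression exceeds $r^\gamma$ by a fixed amount along a subsequence. Divide $g_k$ and $g_{k+1}$ by $\|g_k\|$, and multiply $p_k$ and $p_{k+1}$ by $\|g_k\|$. This changes neither $J_k$ nor $\Lambda_{k+1}/\Lambda_k$.

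Along a further subsequence, $\rho_{k+1}\to\rho^+$ and the rescaled pair $(g_k,p_k)$ converges to a pair $(g,p)$. The limit has $g^Tp=-1$ and $J\le0$ at both shifts. By (13), the rescaled $g_{k+1}$ converges to $g^+=g+Ap/(p^TAp)$. This vector is nonzero, since otherwise $\Lambda_{k+1}/\Lambda_k\to0$. By (5), the rescaled $p_{k+1}$ converges to the vector $p^+$ of (17). Passing to the limit contradicts Lemma 2.8, so (20) holds.

Multiply the one-step estimates in (20) and take $k$-th roots. The definition of $\bar\rho$ gives $\limsup\|g_k\|^{1/k}\le r(z_2/z_1,\bar\rho)$. Now let $z_1\uparrow m$ and $z_2\downarrow L$, and use $\|x_k-x^*\|=O(\|g_k\|)$. ∎

The theorem also yields a rule that guarantees the Chebyshev rate without restarts or knowledge of $\kappa$, however slowly the line search errors tend to zero.

**Corollary 2.10.** *Suppose that Assumption 2.2 holds and $\nabla^2f$ is Lipschitz near $x^*$. Generate the directions by (5) with*

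$$\rho_{k+1}=\frac1{1+\sqrt{\nu_k}},\qquad \nu_k=|s_k|+\|g_k\|+\|g_{k+1}\|+\frac1{k+1}.$$

*If $x_k\to x^*$ and $s_k\to0$, then $\limsup\|x_k-x^*\|^{1/k}\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*Proof:* We have $\nu_k\to0$, $|s_k|+\eta_k=O(\nu_k)$ and $1-\rho_{k+1}\sim\sqrt{\nu_k}\ge(k+1)^{-1/2}$. Thus (b) holds with $\bar\rho=1$. ∎

## 3. Worst-case examples

We test the bounds on explicit orbits for $f(x)=\frac12x^TAx$ with $A=\operatorname{diag}(m,L)$. These orbits extend the zigzag of steepest descent analyzed by Akaike [20]. They are also trajectories of Polyak's heavy ball method [21] with constant coefficients.

**Lemma 3.1.** *Let $\rho\in[0,1]$, $r=r(\kappa,\rho)$ and $0\le s<r$. Define $a,b>0$ by*

$$a^2=\tfrac12(1-s/r)(1-\rho r),\qquad b^2=\tfrac12(1+s/r)(1+\rho r).$$

*Then*

$$g_k=r^k\big(a,\ (-1)^kb\big),\qquad p_k=-r^{-k}\Big(\frac a{1-\rho r},\ \frac{(-1)^kb}{1+\rho r}\Big),\qquad x_k=A^{-1}g_k$$

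*is a descent iteration with $s_k=s$, $\rho_k=\rho$ and $\|x_k\|=r^k\|x_0\|$. Moreover,*

$$\det(p_0,g_0)\le0<\det(p_0,g_1).\tag{21}$$

*Proof:* Substitution gives $g_k^Tp_k=-1$, $g_{k+1}^Tp_k=s$ and $p_{k+1}-\rho p_k=-r^{-2k-2}g_{k+1}$. It also gives $g_{k+1}-g_k=t_kAp_k$, where by (3)

$$t_k=r^{2k}(1-r)(1-\rho r)/m=r^{2k}(1+r)(1+\rho r)/L.$$

The two determinants are $-2\rho rab/(1-\rho^2r^2)$ and $2rab/(1-\rho^2r^2)$. ∎

**Theorem 3.2.** *For every $\kappa>1$ and $\rho\in[0,1]$, equality holds in Theorem 2.9(a) for a two-dimensional run with $\bar\rho=\rho$ and $\rho_k=\rho$ for all $k\ge2$.*

*Proof:* Use Lemma 3.1 with $s=0$. By (21), the segment $[x_0,x_1)$ contains a point whose gradient $\tilde g$ is parallel to $p_0$. There $\tilde g^Tp_0=-\vartheta$ for some $\vartheta\in(0,1]$. The standard start at this point has normalized direction $p_0/\vartheta$, and its exact search ends at $x_1$. The choice $\rho_1=\vartheta\rho$ reproduces $p_1$, after which the run follows the orbit. ∎

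By (3), the product $(1-r)(1-\rho r)$ lies in $[1/\kappa,4/\kappa]$. Also $\max\{1-r,1-\rho\}\le1-\rho r\le(1-r)+(1-\rho)$. Therefore

$$\max\Big\{\frac{\sqrt\kappa}2,\ \frac{(1-\rho r)\kappa}4\Big\}\le\frac1{1-r}\le2\sqrt\kappa+(1-\rho)\kappa.\tag{22}$$

Thus the worst-case order $\sqrt\kappa$ survives exactly when $1-\rho=O(\kappa^{-1/2})$. For $\kappa=10^4$ and $\rho=0,\ 0.5,\ 0.9,\ 0.99,\ 1$, the values of $1/(1-r)$ are about $5000,\ 1670,\ 273,\ 65,\ 50.5$.

**Theorem 3.3.** *Let $\kappa\ge49$, $0<\delta<\sigma\le1/2$ and $\delta\le1/4$. Each method in Algorithm 1 has a run on $f$, with an admissible start and a constant memory factor less than $1$, such that $\|x_k\|=r^k\|x_0\|$ and*

$$\frac1{1-r}\ge\max\Big\{\frac{\sqrt\kappa}2,\ \frac{\sigma\kappa}8,\ \frac{\min\{1,\mu^2\}\,\kappa}{272}\Big\}.$$

*The same iterates occur from the standard start for a smooth function, not necessarily convex, that equals $f$ outside a small ball around $x_0$.*

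*Proof:* For every $\rho\in[0,1]$ we have $r(\kappa,\rho)\ge r(\kappa,1)\ge3/4$, so Lemma 3.1 applies with $s=\sigma$. Each step decreases $f$ by $t_k(1-\sigma)/2\ge\delta t_k$. Hence (2) holds.

Along this orbit, the value (8) that the method would compute does not depend on $k$. For JYJLL, note that $\chi=\omega$ because $s\ge0$. This value is a continuous function of $\rho$ with range in $[0,1]$, so it has a fixed point. For that $\rho$, the method follows the orbit when $d_0$ is a large multiple of $p_0$. By (21) and (6), $0<\rho\le1/(1+\sigma)$. Since $J_k$ is constant on the orbit, (11) and (15) give $J_0\le3K$. So the start is admissible.

The first two lower bounds follow from (22) and $1-\rho r\ge1-\rho\ge\sigma/2$. For FMSD, (8) gives $\rho\le\chi\le(1+\sigma)/(\mu\|p_0\|\|y_0\|)$. The first coordinate of $p_0$ and the second coordinate of $y_0$ give

$$\|p_0\|^2\|y_0\|^2\ge\frac{a^2b^2}{(1-\rho r)^2}\ge\frac5{36(1-\rho r)}.$$

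Hence $\rho^2\mu^2\le17(1-\rho r)$. Treating $\rho\ge1/2$ and $\rho<1/2$ separately, we get $1-\rho r\ge\min\{1,\mu^2\}/68$. The third bound now follows from (22).

For the standard start, replace $g_0$ by $\tilde g=-p_0/(\lambda\|p_0\|^2)$, where $0<\lambda\le1$. The normalized direction is then $\lambda p_0$, and the error at $x_1$ is $\lambda\sigma$. Let $\tilde\rho(\lambda)$ be the first memory factor that the method computes. It is continuous in $\lambda$, and $\lambda\tilde\rho(\lambda)\to0$ as $\lambda\to0$.

At $\lambda=1$, the vector $g_1-\tilde g$ has the same component along $p_0$ as $y_0$. By (21), its orthogonal component is no larger than that of $y_0$. Thus $\chi$ does not decrease, and $\tilde\rho(1)\ge\rho$. We can therefore choose $\lambda$ with $\lambda\tilde\rho(\lambda)=\rho$, and then (5) reproduces $p_1$.

To realize this gradient, add $h(x)\big(B+(\tilde g-g_0)^T(x-x_0)\big)$ to $f$. Here $h\ge0$ is smooth, equals $1$ near $x_0$, and is supported in a ball disjoint from $\{f\le f(x_1)\}$. For large $B$, the new function is at least $f$ and the first step satisfies (2). ∎

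The order $T$ in Theorem 2.6 is therefore optimal for JYJLL. It is also optimal for FMSD when $\mu=O(\sigma+\kappa^{-1/2})$, and when $\mu$ is bounded away from zero. In the remaining range, our bounds leave a gap between $\mu^2\kappa$ and $\mu\kappa$.

## 4. Application to regression models

For a design matrix $V$ of full column rank and data $w$, the least squares objective $\|Vx-w\|^2$ is a quadratic with $A=2V^TV$. The trend model of [1] uses the columns $1,j,j^2$ for $j=1,\dots,26$, so

$$V^TV=\begin{pmatrix}26&351&6201\\351&6201&123201\\6201&123201&2610621\end{pmatrix}.$$

The diagonal entries alone show that $\kappa\ge2610621/26>10^5$.

The benchmark experiments in [1] run FMSD with $\sigma=0.2$ and $\delta=0.02$. Apply Theorem 3.3 with these values in the plane of the two extreme eigenvectors. For every $\mu$, there are a starting point, an admissible direction and a sequence of Wolfe steps for which each iteration reduces the coefficient error by less than $0.04\%$. This is a worst case, and particular runs in three variables can be much faster. On the other hand, if $\sigma$ and $\mu$ are $O(\kappa^{-1/2})$, Theorem 2.6 guarantees $O(\sqrt\kappa)$ iterations per digit from the standard start, whatever the number of regressors.

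Count data are also commonly fitted by Poisson regression, which minimizes $\sum_j\big(e^{(Vx)_j}-w_j(Vx)_j\big)$. Here an exact step generally has no closed form. The objective is smooth and convex, with positive definite Hessian. Whenever a minimizer exists, Theorem 2.6(2) gives the same guarantee near it. A fixed relative line search accuracy of order $\kappa^{-1/2}$ is enough, and it need not be tightened as the iterates converge.

## 5. Conclusions

The memory factor, which is normally used to prove global convergence, also determines the local speed of a CG method. Under the error conditions of Theorem 2.9, its geometric mean gives the sharp rate (3).

In JYJLL and FMSD, the spectral parameter discards enough memory to keep line search errors from accumulating. On quadratics, and near a nondegenerate minimizer under the conditions of Theorem 2.6, the cost per digit is $O(\sqrt\kappa+(\sigma+\mu)\kappa)$. The terms $\sqrt\kappa$ and $\sigma\kappa$ are unavoidable for these methods. The exact dependence on a small safeguard $\mu$ that is much larger than $\sigma+\kappa^{-1/2}$ remains open.
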